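# A Short Proof of the Identifiability of Potentially Degenerate Gaussian Mixture Models With Piecewise Affine Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variables that follow a Gaussian mixture can be recovered from a piecewise affine image even when the covariance matrices are singular. Xu, Lachapelle and Magliacane (2026) proved this up to an affine map on each component, under a genericity assumption, and deduced identifiability up to a global affine map and up to permutation and scaling. We give a short, self-contained proof of this series of results. It uses one analytic fact, the local linear independence of Gaussian measures, and one geometric argument, which compares two adjacent affine pieces of the map from the representation back to the latent variables. Genericity forces the two pieces to have the same image. They then differ by at most a reflection, which injectivity excludes. The proof imports no earlier identifiability theorem and works under a weaker genericity assumption.

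## 1 INTRODUCTION

A central question in causal representation learning is when the distribution of the observations determines the variables that generated them (Schölkopf et al., 2021). For general nonlinear mixing it does not, even if the latent variables are independent (Hyvärinen and Pajunen, 1999). Kivva et al. (2022) obtained a positive answer for non-degenerate Gaussian mixtures with piecewise affine mixing.

Xu et al. (2026) extended this to *potentially degenerate Gaussian mixture models* (pdGMMs), whose components may be supported on affine subspaces of different dimensions. Their main theorem says that an injective, continuous piecewise affine representation that again follows a pdGMM is affine on the support of each component. Their stronger identifiability results are derived from it.

The original proof first identifies a pdGMM from an open set, using families of rank-preserving projections and an induction on the rank. It then examines the positions that a support can take relative to the polyhedral pieces of the map, and pastes together the resulting local identities of measures. Finally, it invokes two results of Xu et al. (2024) on single degenerate Gaussians.

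Two choices remove most of this work. First, we work inside one support at a time, where an analytic density exists. Second, we study the *inverse* map, from the representation to the latent variables. If this map bends a support, the bend exhibits two true components that violate genericity. Our contributions are:

- We prove that distinct Gaussians of arbitrary ranks are linearly independent on any open set that meets their supports (Lemma 3.1). Identifiability from an open set follows at once (Thm. 3.2).
- We prove the main theorem (Thm. 3.4) by comparing two affine pieces across a single hyperplane. Genericity is needed only for pairs of components of equal weight whose supports meet in codimension one.
- We derive the global affine and permutation results directly (Thms. 3.6 and 3.8), without an external sparsity lemma.

## 2 PROBLEM SETTING AND BACKGROUND

A Gaussian $G=N(\mu,\Sigma)$ on $\mathbb R^n$ may have any positive semidefinite covariance, including zero. Its support is the affine space $\mu+\operatorname{col}\Sigma$. The squared Mahalanobis distance to $G$ is
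$$q_G(z)=(z-\mu)^\top\Sigma^{+}(z-\mu),$$
where $\Sigma^+$ is the Moore–Penrose inverse.

**Definition 2.1.** A *pdGMM in reduced form* is a probability measure $P=\sum_{j=1}^J\lambda_jN_j$, where all $\lambda_j>0$ and the $N_j$ are distinct Gaussians.

All mixtures below are in reduced form.

**Definition 2.2.** A map defined on a subset $S$ of a Euclidean space is *continuous piecewise affine* if $S$ is covered by finitely many closed polyhedra $Q$ such that the map agrees with an affine map on each $S\cap Q$.

The latent vector $Z\in\mathbb R^n$ has law $P=\sum_{j=1}^J\lambda_jN_j$. We write $\mathcal Z_j$ for the support of $N_j$ and $\mathcal Z=\bigcup_j\mathcal Z_j$. The observation is $X=f(Z)\in\mathbb R^d$, and the learned representation is $g(X)\in\mathbb R^n$. The maps $f$ and $g$ are injective and continuous piecewise affine on $\mathcal Z$ and $f(\mathcal Z)$, respectively. Identifiability is a statement about the injective map
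$$h=g\circ f:\mathcal Z\to\mathbb R^n .$$

Xu et al. (2026) also assume a decoder $\hat f$ that reconstructs $X$ perfectly from $g(X)$. We do not need this hypothesis, so our theorems hold with or without it.

## 3 IDENTIFIABILITY OF PDGMMS

We state the results here, from the weakest form of identifiability to the strongest. Complete proofs are in App. B.

### 3.1 Identifiability from an open subset

Two finite signed measures *agree on* a Borel set $E$ if they agree on all Borel subsets of $E$.

**Lemma 3.1 (Local linear independence).** *Let $V\subseteq\mathbb R^n$ be an affine subspace and let $E$ be relatively open in $V$. Let $G_1,\dots,G_m$ be distinct Gaussians whose supports lie in $V$, and let $c_1,\dots,c_m\in\mathbb R$. If $\sum_i c_iG_i$ vanishes on $E$, then $c_i=0$ whenever the support of $G_i$ meets $E$.*

The proof restricts the relation to a support of least dimension. Only Gaussians with exactly that support contribute there, and their densities are analytic.

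**Theorem 3.2 (Identifiability from an open set).** *Let $P$ and $P'$ be pdGMMs that agree on an open set $E\subseteq\mathbb R^n$. If $E$ meets the support of every component of $P$, then $P$ and $P'$ have the same components with the same weights. In particular, $P=P'$.*

Both proofs are in App. B.1. Components of rank zero, which the original statement excludes, are allowed.

### 3.2 Identifiability of latent pdGMMs

The genericity assumption of Xu et al. (2026) concerns every collection of components of equal rank whose supports have a common point. It requires a common point at which their Mahalanobis distances are pairwise different. Applied to collections of size two, it implies the following condition.

**Assumption 3.3 (Pairwise genericity).** Whenever two components $i,j$ have the same weight and the same rank $k\ge1$, and $\mathcal Z_i\cap\mathcal Z_j$ is nonempty of dimension $k-1$, the functions $q_{N_i}$ and $q_{N_j}$ differ at some point of $\mathcal Z_i\cap\mathcal Z_j$.

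This condition is strictly weaker than the original one (App. C.1). The main theorem gives identifiability up to *affine transformations within components* (ATwC).

**Theorem 3.4 (Identifiability up to ATwC).** *In the setting of Sec. 2, suppose that $P$ satisfies Ass. 3.3 and that $g(X)$ follows a pdGMM $P'=\sum_{a=1}^{J'}\lambda'_aN'_a$. Then $J'=J$, and $h=g\circ f$ is affine and injective on every $\mathcal Z_j$. After relabelling, $h$ pushes $N_j$ forward to $N'_j$, and $\lambda_j=\lambda'_j$.*

The proof is in App. B.2.1, and we outline it here. Let $L$ be the support of a component of $P'$. Let $A$ and $B$ be affine pieces of $h^{-1}|_L$ that meet along a hyperplane $W$ of $L$. By Lemma 3.1, each of them carries the components with support $L$ to components of $P$.

- If $A(L)\ne B(L)$, one component is sent to two components whose supports meet exactly in $A(W)$. Their Mahalanobis distances agree there, contrary to Ass. 3.3.
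- If $A(L)=B(L)$, then $B^{-1}A$ fixes $W$ and preserves a covariance matrix, so it is the identity or a reflection. A reflection would fold one side of $W$ onto the other, contrary to injectivity.

Thus adjacent pieces coincide, and $h^{-1}$ is affine on $L$.

The remaining results use the same assumptions on the supports as Xu et al. (2026). The first gives a single *affine transformation* (AT) for all components.

**Assumption 3.5 (Common basis).** There are a point $z^0$, a basis $z^1,\dots,z^n$ of $\mathbb R^n$, and sets $\mathcal K_j\subseteq[n]$ such that $\mathcal Z_j=z^0+\operatorname{span}\{z^k:k\in\mathcal K_j\}$ for all $j$.

**Theorem 3.6 (Identifiability up to AT).** *Under the hypotheses of Thm. 3.4 and Ass. 3.5, there is an affine map $H:\mathbb R^n\to\mathbb R^n$ with $h=H$ on $\mathcal Z$.*

The proof is in App. B.2.2. The map $H$ is a bijection from the support of $Z$ onto that of $g(X)$. It need not be invertible on all of $\mathbb R^n$, even under the original hypotheses (App. C.2).

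A sparsity constraint reduces the ambiguity to *permutation and scaling* (PS). For $K\subseteq[n]$, write $\mathbb R^K=\operatorname{span}\{e_k:k\in K\}$.

**Assumption 3.7 (Standard basis and sufficient variability).** Each $\mathcal Z_j$ is a coordinate subspace $\mathbb R^{\mathcal K_j}$, and $\bigcup_{j:\,i\notin\mathcal K_j}\mathcal K_j=[n]\setminus\{i\}$ for every $i\in[n]$.

**Theorem 3.8 (Identifiability up to PS).** *Under the hypotheses of Thm. 3.4 and Ass. 3.7, suppose that*
$$\mathbb E\|g(X)\|_0\le\mathbb E\|Z\|_0. \tag{1}$$
*Then $h(z)=\Pi Dz+b$ on $\mathcal Z$, for a permutation matrix $\Pi$, an invertible diagonal matrix $D$ and a vector $b$. If $n\ge2$, then $b=0$.*

The proof is in App. B.2.3. For $n=1$ the translation cannot be removed (App. C.3).

## 4 RELATED WORK

Thms. 3.2, 3.4, 3.6 and 3.8 are due to Xu et al. (2026), apart from the refinements noted above. To our knowledge, theirs is the only earlier proof of the main theorem. The idea of contradicting genericity through the affine invariance of the Mahalanobis distance is also theirs. The two proofs compare as follows.

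| Step | Xu et al. (2026) | This paper |
|---|---|---|
| Identification from an open set | Rank-preserving projections, induction on rank, an intermediate theorem, and two imported identifiability theorems | Restriction to one smallest support |
| Matching components across pieces | Interior and boundary cases in $\mathbb R^n$, a Gram matrix lemma, and a pasting lemma for measures | One hyperplane inside one support |
| Affinity on a component | Two results imported from Xu et al. (2024) | Exclusion of a reflection |
| Permutation and scaling | An imported sparsity lemma | A dimension count and intersections of supports |

Several ingredients come from work on non-degenerate mixtures. Kivva et al. (2022) continue densities analytically from an affine piece and compare pieces across a hyperplane. Step 3 of our main proof is a short argument for what is essentially their case. Wu (2026) also matches Gaussians chamber by chamber, and studies maps of the form $B^{-1}A$ through the symmetries of the latent mixture. That work allows discontinuous and non-injective decoders, but assumes positive definite covariances.

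Within Lemma 3.1, the dominant-term argument and the reduction to one dimension follow Teicher (1963) and Yakowitz and Spragins (1968). Chakraborty and Nguyen (2026) isolate a component of least dimension to identify nonparametric mixtures on distinct affine spaces from their full law. The sparsity principle behind Thm. 3.8, and its variability assumption, come from Lachapelle et al. (2023) and Xu et al. (2024).

## 5 CONCLUSIONS AND LIMITATIONS

The identifiability of latent pdGMMs follows from local linear independence and the comparison of two adjacent affine pieces. The proof also locates the role of genericity: it prevents a support from being bent along a hyperplane onto two different supports.

Like the original results, ours concern exact distributions, finite Gaussian mixtures and finitely many affine pieces. Ass. 3.3 is sufficient and cannot simply be omitted, but we do not claim that it is necessary for each individual mixture.

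---

## A Notation

We write $[n]=\{1,\dots,n\}$, and $A_\#\nu$ for the pushforward of a measure $\nu$ by a map $A$. The support of $N'_a$ is $\mathcal Z'_a$, and $\mathcal Z'=\bigcup_a\mathcal Z'_a$.

A Gaussian $G$ with support $L$ is the law of $\mu+T\varepsilon$, where $T$ has full column rank and $\varepsilon$ is standard normal in dimension $\dim L$. For any such representation, $q_G(\mu+Tx)=\|x\|^2$. This gives two standard facts.

**(G1)** $G$ has a positive real-analytic density with respect to Lebesgue measure on $L$ (unit mass, if $L$ is a point). In particular, $G(V)=0$ for every affine subspace $V$ that does not contain $L$.

**(G2)** If $A$ is affine and injective on $L$, then $A_\#G$ is a Gaussian with support $A(L)$, and $q_{A_\#G}(Az)=q_G(z)$ for $z\in L$.

## B Proofs

### B.1 Identifiability of pdGMMs from an open subset

**Proof of Lemma 3.1.** Write $G_i=N(\mu_i,\Sigma_i)$, with support $L_i$. Discard the terms with $c_i=0$, and suppose that some remaining support meets $E$. Among those that do, choose one, $L$, of least dimension.

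Every $G_i$ with $L_i\neq L$ vanishes on $E\cap L$. If $L_i\not\subseteq L$, this is (G1). If $L_i\subsetneq L$, then $L_i$ misses $E$ by minimality. Hence
$$\nu=\sum_{i:\,L_i=L}c_iG_i$$
vanishes on $E\cap L$, a nonempty relatively open subset of $L$. The density of $\nu$ on $L$ is analytic, so $\nu=0$.

Choose $v\in\mathbb R^n$ such that the pairs $(s_i,m_i)=(v^\top\Sigma_iv,\ v^\top\mu_i)$ are distinct. This only requires avoiding the zero sets of finitely many nonzero polynomials. Integrating $e^{t\,v^\top z}$ against $\nu$ gives
$$\sum_{i:\,L_i=L}c_i\exp\big(s_it^2/2+m_it\big)=0\qquad\text{for all }t\in\mathbb R.$$
As $t\to+\infty$, the term with the lexicographically largest $(s_i,m_i)$ dominates the others. Its coefficient must therefore be zero, a contradiction. ∎

**Proof of Theorem 3.2.** Collect equal Gaussians in $P-P'$ and apply Lemma 3.1 with $V=\mathbb R^n$. Each component of $P$ must occur in $P'$ with the same weight. These weights sum to one, so $P'$ has no other components. ∎

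### B.2 Identifiability of pdGMM latent variables

#### B.2.1 Affine identifiability within components

We first show that a single affine piece already matches whole components.

**Lemma B.1.** *Let $P,P'$ be pdGMMs, and let $u:\mathcal Z'\to\mathbb R^n$ be a continuous injective map with $u_\#P'=P$. Let $L$ be the support of a component of $P'$. Suppose that $u$ agrees with an affine map $A:L\to\mathbb R^n$ on a nonempty relatively open set $C\subseteq L$. Then $A$ is injective, and $A_\#$ is a weight-preserving bijection from the components of $P'$ with support $L$ to the components of $P$ with support $A(L)$.*

**Proof.** The affine map $A$ is injective on $C$, hence on $L$. So $E=A(C)$ is relatively open in $V=A(L)$. For a Borel set $S\subseteq E$, injectivity of $u$ and $A$ gives $u^{-1}(S)=A^{-1}(S)$, and therefore $P(S)=P'(A^{-1}(S))$. Dropping the terms that vanish by (G1), we obtain
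$$\sum_{j:\,\mathcal Z_j\subseteq V}\lambda_jN_j=\sum_{b:\,\mathcal Z'_b\subseteq L}\lambda'_b\,A_\#N'_b\qquad\text{on }E.$$
Within each sum the Gaussians are distinct. By Lemma 3.1, applied to the difference, every Gaussian with support $V$ has the same coefficient on both sides. ∎

**Proof of Theorem 3.4.** By intersecting the $\mathcal Z_j$ with the pieces of $f$ and the preimages of the pieces of $g$, write $\mathcal Z$ as a finite union of closed polyhedra on which $h$ is affine. An affine image of a closed polyhedron is a closed polyhedron (Rockafellar, 1970, Thm. 19.3). So $h(\mathcal Z)$ is a finite union of closed polyhedra on which $u=h^{-1}$ is affine. Being closed and of $P'$-measure one, $h(\mathcal Z)$ contains $\mathcal Z'$. Thus $u$ is injective and continuous piecewise affine on $\mathcal Z'$, and $u_\#P'=P$.

Fix a component $N'_a$, with support $L$ of dimension $k$. We show that $u$ is affine on $L$. This is trivial for $k=0$, so let $k\ge1$.

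*Step 1: Reduction to two adjacent pieces.* Consider the inequalities that define the polyhedra for $u$. Those that are nonconstant on $L$ determine finitely many hyperplanes of $L$, which we call walls. The walls divide $L$ into relatively open chambers. Each inequality holds either everywhere or nowhere on a given chamber. Hence each chamber lies in one of the polyhedra, and $u$ is affine on its closure.

Two distinct walls are disjoint or meet in codimension two. A generic segment between any two chambers therefore crosses the walls one at a time. So it suffices to show that the affine formula for $u$ does not change at a point $w$ that lies on exactly one wall $W$.

Take a ball in $L$ centred at $w$ that meets no other wall, and let $U^+$ and $U^-$ be its closed halves on the two sides of $W$. There are affine maps $A,B:L\to\mathbb R^n$ with
$$u=A\ \text{ on }U^+,\qquad u=B\ \text{ on }U^-.$$
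They agree on a neighbourhood of $w$ in $W$, hence on all of $W$. Lemma B.1 applies to both. We must show that $A=B$.

*Step 2: Genericity gives $A(L)=B(L)$.* By Lemma B.1, there are indices $i,j$ with
$$A_\#N'_a=N_i,\qquad B_\#N'_a=N_j,\qquad\lambda_i=\lambda'_a=\lambda_j .$$
Suppose that the $k$-dimensional spaces $\mathcal Z_i=A(L)$ and $\mathcal Z_j=B(L)$ are different. Their intersection contains the $(k-1)$-dimensional space $A(W)=B(W)$, and so equals it. Every point $z$ of the intersection thus has the form $z=Ax=Bx$ with $x\in W$. By (G2),
$$q_{N_i}(z)=q_{N'_a}(x)=q_{N_j}(z).$$
This contradicts Ass. 3.3.

*Step 3: Injectivity gives $A=B$.* By Step 2, $R=B^{-1}\circ A$ is an affine bijection of $L$. It fixes $W$ pointwise. Let $\nu=\sum_{b:\,\mathcal Z'_b=L}\lambda'_bN'_b$. By Lemma B.1,
$$A_\#\nu=\sum_{\ell:\,\mathcal Z_\ell=A(L)}\lambda_\ell N_\ell=B_\#\nu ,$$
so $R$ preserves $\nu$.

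The probability measure $\nu/\nu(L)$ has finite second moments and a density on $L$, so its covariance on $L$ is positive definite. Choose affine coordinates on $L$, with origin $w$, in which this covariance is the identity. Then $R$ is linear, and preservation of the covariance reads $RR^\top=I$. An orthogonal map that fixes a hyperplane pointwise is either the identity or the reflection in that hyperplane.

Suppose that $R$ is the reflection. A point $x\in U^+\setminus W$ close to $w$ then has $Rx\in U^-\setminus W$, and
$$u(Rx)=B(Rx)=Ax=u(x).$$
This contradicts injectivity. Hence $R$ is the identity and $A=B$.

*Step 4: Conclusion.* We have shown that $u$ is affine on every $\mathcal Z'_a$. By Lemma B.1, there is a map $\sigma:[J']\to[J]$ with $u_\#N'_a=N_{\sigma(a)}$ and $\lambda'_a=\lambda_{\sigma(a)}$. It is injective because $N'_a=h_\#N_{\sigma(a)}$. It is surjective because $\sum_a\lambda_{\sigma(a)}=1$. Thus $J=J'$. On $\mathcal Z_{\sigma(a)}$, the map $h$ is the inverse of the affine bijection $u:\mathcal Z'_a\to\mathcal Z_{\sigma(a)}$, so it is affine and injective there. ∎

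#### B.2.2 From affine on components to one affine map

**Proof of Theorem 3.6.** The points $z^0,z^0+z^1,\dots,z^0+z^n$ are affinely independent. So there is an affine map $H:\mathbb R^n\to\mathbb R^n$ that agrees with $h$ at those of them that lie in $\mathcal Z$. For each $j$, the point $z^0$ and the points $z^0+z^k$ with $k\in\mathcal K_j$ form an affine basis of $\mathcal Z_j$. By Thm. 3.4, $h$ is affine on $\mathcal Z_j$. Hence $h=H$ on $\mathcal Z_j$. ∎

#### B.2.3 From affine on components to permutation and scaling

**Proof of Theorem 3.8.** By Thm. 3.4, $h$ is affine and injective on each $\mathcal Z_j$. If $n=1$, then $\mathcal Z$ is itself one of the $\mathcal Z_j$, and we are done. Let $n\ge2$.

Let $\mathcal K'_j$ index the coordinates of $h$ that do not vanish identically on $\mathcal Z_j$. By (G1), each such coordinate is nonzero $N_j$-almost surely. The same reasoning applies to the identity map, so (1) becomes
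$$\sum_j\lambda_j|\mathcal K'_j|\le\sum_j\lambda_j|\mathcal K_j|.$$
On the other hand, $h(\mathcal Z_j)$ is an affine subspace of $\mathbb R^{\mathcal K'_j}$ of dimension $|\mathcal K_j|$, so $|\mathcal K'_j|\ge|\mathcal K_j|$. Equality must hold for every $j$, and therefore $h(\mathcal Z_j)=\mathbb R^{\mathcal K'_j}$.

Fix $k\in[n]$. By Ass. 3.7, for each $i\ne k$ some $\mathcal K_j$ contains $k$ but not $i$. So the axis $\mathbb Re_k$ is the intersection of the nonempty family of supports that contain it. An injective map preserves intersections, which gives
$$h(\mathbb Re_k)=\bigcap_{j:\,k\in\mathcal K_j}\mathbb R^{\mathcal K'_j}.$$
The left side is a line and the right side is a coordinate subspace. Both therefore equal an axis $\mathbb Re_{\pi(k)}$. Since $h$ is injective, $\pi$ is a permutation.

The point $h(0)$ lies on all $n\geq2$ axes, so $h(0)=0$. It follows that $h(e_k)=d_ke_{\pi(k)}$ with $d_k\ne0$. Put $D=\operatorname{diag}(d_1,\dots,d_n)$ and $\Pi e_k=e_{\pi(k)}$. Then $h$ and $\Pi D$ agree on an affine basis of each $\mathcal Z_j$, hence on $\mathcal Z$. ∎

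## C Discussion on Assumptions

The examples below show the limits of the statements. They are not used in the proofs.

### C.1 Assumption 3.3: Pairwise genericity

Consider the following variant of an example of Xu et al. (2026), in $\mathbb R^2$:
$$P=\lambda\,N(0,e_1e_1^\top)+(1-\lambda)\,N(0,e_2e_2^\top),\qquad 0<\lambda<1.$$
For $\lambda=1/2$, exchange the two positive half-axes and fix the negative ones. This map is injective and continuous piecewise affine on $\mathcal Z$, and it preserves $P$. It is affine on neither axis, so Ass. 3.3 cannot be omitted.

For $\lambda\ne1/2$, Ass. 3.3 holds and Thm. 3.4 applies. The original genericity assumption fails for every $\lambda$, because both Mahalanobis distances vanish at the origin. More generally, Ass. 3.3 holds for every pdGMM with distinct weights and for every non-degenerate mixture.

### C.2 Assumption 3.5: Common basis

Xu et al. (2026) spell out the conclusion of their AT theorem as the affinity of $g\circ f$ on $\mathcal Z$, which is what Thm. 3.6 proves. The invertibility in their definition of AT must be understood on $\mathcal Z$, as the next example shows.

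Let $n=d=3$, let $f$ be the identity, and let $P=\frac13\sum_{k=1}^3N(ke_k,e_ke_k^\top)$. The supports are the coordinate axes, and the Mahalanobis distances of the origin are $1,2,3$. So Ass. 3.5 and the original genericity assumption hold. Let $g=t\circ s$, where
$$s(z)=(z_1+z_3,\ z_2+z_3,\ z_3),\qquad t(y)=\big(y_1,\ y_2,\ y_3-\operatorname{median}(y_1,y_2,0)\big).$$
Then $g$ is a piecewise affine homeomorphism of $\mathbb R^3$, and $\hat f=g^{-1}$ reconstructs $X$ perfectly. The map $g$ fixes the first two axes and sends $re_3$ to $r(e_1+e_2)$. Thus $g(X)$ follows a pdGMM supported in a plane, while $\mathcal Z$ spans $\mathbb R^3$. No affine bijection of $\mathbb R^3$ agrees with $h$ on $\mathcal Z$.

In general, $H$ maps the affine hull of $\mathcal Z$ onto that of $\mathcal Z'$. It can therefore be chosen invertible on $\mathbb R^n$ exactly when these two hulls have the same dimension.

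### C.3 Assumption 3.7: Standard basis and sufficient variability

For $n=1$ the variability condition holds trivially. Take $Z\sim N(0,1)$, $f(z)=z$ and $g(x)=x+1$. All hypotheses of Thm. 3.8 hold, with both sides of (1) equal to one. The translation must therefore be allowed in dimension one.
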